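# The Stages of the FFT are Optimal Bases for Singularities and Tones Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelets are a best orthogonal basis for functions with singularities, and sinusoids are a best one for sums of tones. We determine the optimal compromises that a single basis can make between the two. In each octave, a discrete Fourier transform carries Meyer wavelets to pairs of sinusoids, and stopping the FFT part way gives an orthonormal basis. These bases form a complete class. Given any orthonormal basis or Parseval frame, one of them has at most 12 times its worst-case thresholding error, at every threshold, on all Besov bodies and all their Fourier analogues at once.

As applications, we find the exact region of attainable compression rates and prove a converse to Mallat's Heuristic. For superpositions of jumps and tones, we also measure how little is gained by choosing the basis adaptively, and we show that no coordinatewise estimator in any orthonormal basis attains the minimax rate.

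**Key Words.** Unconditional basis, best basis, uncertainty principle, fast Fourier transform. Besov and modulation spaces. Thresholding. Complete class theorem.

## 1 Introduction

A theorem of Donoho [8] explains why wavelets compress well: an orthonormal basis that is unconditional for a class of functions has the best rate of compression for that class. The same theorem recommends sinusoids, or Wilson bases, for modulation spaces, which model superpositions of tones [8, §11.2]. Each recommendation concerns one class at a time.

Many signals, music among them, contain both transients and tones [20]. In practice they are handled with adaptively chosen bases [4] or redundant dictionaries [3, 10]. It seems not to have been asked how well one orthonormal basis could do, if we were free to design it for both classes.

This paper answers that question. Consider the following classes of mean-zero functions on the circle:
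$$\mathcal B=\{f: TV(f)\le 1\},\qquad \mathcal T=\Big\{f:\sum_k |k|^{1/2}|\hat f(k)|\le 1\Big\}.$$
In the basis suited to it, each has worst-case $n$-term error of order $n^{-1}$. We show that in every orthonormal basis, and for every $n$, the product of the two errors is at least $cn^{-3/2}$. Every division of this cost is attained, between the wavelet extreme $(n^{-1},n^{-1/2})$ and the Fourier extreme $(n^{-1/2},n^{-1})$. Thus the best order for $\mathcal B+\mathcal T$ is $n^{-3/4}$, whereas a dictionary holding both bases gives $n^{-1}$.

The mechanism is simple. A basis element spread over $L$ wavelets responds to a random signal in which only one wavelet in $L$ is active. In an octave of dimension $N$, the uncertainty principle makes the product of an element's spreads over wavelets and over sinusoids at least of order $N$. The intermediate stages of the FFT meet this constraint exactly.

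## 2 Diagonal Processes and Two Kinds of Classes

Let $H$ be the space of complex square-integrable functions on $\mathbf T=\mathbf R/\mathbf Z$ with mean zero. A *system* is a countable family $\Phi$ in $H$ satisfying
$$\sum_{\phi\in\Phi}|\langle f,\phi\rangle|^2=\|f\|^2\qquad (f\in H).$$
Its elements have norm at most 1. Orthonormal bases of $H$ are systems, and so are those of $L^2(\mathbf T)$ after removal of means. Write $\Phi f=(\langle f,\phi\rangle)_{\phi\in\Phi}$.

Following [8], with $2\delta$ there renamed $\delta$, we measure thresholding and compression by
$$e(\delta,\theta)=\sum_i\min(|\theta_i|^2,\delta^2),\qquad c_n(\theta)^2=\sum_{i>n}|\theta|_{(i)}^2,$$
where $|\theta|_{(i)}$ is the $i$-th largest modulus. Their suprema over $\theta\in\Phi\mathcal F$ are $e^*(\delta,\Phi\mathcal F)$ and $c_n^*(\Phi\mathcal F)$. We have $e(\delta,\theta)\le c_n(\theta)^2+n\delta^2$, with equality at $\delta=|\theta|_{(n+1)}$. Hence
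$$c_n^*(\Phi\mathcal F)^2=\sup_{\delta>0}\{e^*(\delta,\Phi\mathcal F)-n\delta^2\}.\tag{1}$$
For bounded classes and $m>0$, it follows that $c_n^*=O(n^{-m})$ is equivalent to $e^*=O(\delta^{2-r})$, where $1/r=m+1/2$. The *rate* $m(\Phi,\mathcal F)$ is the supremum of the $m\ge0$ with $c_n^*=O(n^{-m})$. The critical exponent of [8] is the corresponding value of $r$.

Put $N_j=2^j$, dropping the subscript when $j$ is fixed. The periodized Meyer wavelets $\psi_{jk}$, for $j\ge0$ and $0\le k<N_j$, form an orthonormal basis of $H$ [19]. Their Fourier coefficients are
$$\hat\psi_{jk}(n)=N^{-1/2}\hat\psi(n/N)\exp(-2\pi i nk/N),$$
and $\hat\psi(\omega)$ vanishes unless $1/3<|\omega|<4/3$. The *octave* $W_j$ is the span of the $\psi_{jk}$ with $j$ fixed, and $P_j$ is the projection onto it. A second orthonormal basis of $W_j$ is
$$\xi_{jl}(t)=N^{-1/2}\sum_k \exp(2\pi i kl/N)\,\psi_{jk}(t)=\sum_{n\equiv l \ (\mathrm{mod}\ N)}\hat\psi(n/N)\exp(2\pi i nt).$$
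We call the $\xi_{jl}$ *tones*. Each tone combines at most two exponentials, with frequencies of order $N_j$, and each exponential combines at most two tones. Consequently, for all $b,q>0$,
$$\sum_{n\ne0}|n|^{bq}|\hat f(n)|^q\asymp\sum_{j}N_j^{bq}\sum_l|\langle f,\xi_{jl}\rangle|^q.\tag{2}$$
The spaces defined by the left side are the modulation spaces of the circle [22].

**Definition 1** *Choose an orthonormal basis of each octave, and let $\theta_j\in\mathbf C^{N_j}$ be the coefficients of a function in octave $j$.*

*A class is **symmetric** in this basis if it is preserved when the coefficients are multiplied by numbers of modulus at most 1, and when they are permuted within octaves.*

*A class has **type** $(a,p)$, where $a>0$ and $0<p<2$, if there are $c_0,C_0>0$ with two properties. The class contains every function in a single octave $W_j$ with $\|\theta_j\|_p\le c_0N_j^{-a}$, and all its members satisfy $\|\theta_j\|_p\le C_0N_j^{-a}$ for every $j$.*

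Besov bodies are symmetric in the wavelet basis. Balls of $B^s_{p,q}$ and $F^s_{p,q}$ have wavelet type $(s+1/2-1/p,\,p)$ whenever these parameters are in range. The class $\mathcal B$ has wavelet type $(1/2,1)$. The closure of Mallat's class $\mathcal S^\alpha$ of singularities of degree $\alpha$, with means removed, has wavelet type $(\alpha+1/2,1)$. These last two facts follow from the Besov inclusions (3) and (15) of [8].

By (2), the ball $\{\sum|n|^{bq}|\hat f(n)|^q\le1\}$ has tone type $(b,q)$. In particular, $\mathcal T$ has tone type $(1/2,1)$. The pair $\mathcal B,\mathcal T$ will be our running example.

Constants $c,C$ below may depend on the classes. They do not depend on $\Phi$, $n$, $j$ or $\delta$.

## 3 The Stages of the FFT

Fix an octave and an integer $0\le x\le j$, and put $L=2^x$. *Stage $x$* is the orthonormal basis of $W_j$ given by
$$\psi^x_{j,k,m}=L^{-1/2}\sum_{s=0}^{L-1}\exp(2\pi i sm/L)\,\psi_{j,\,k+sN/L},\qquad 0\le k<N/L,\quad 0\le m<L.$$
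The Cooley–Tukey algorithm [5], applied to the wavelet coefficients, holds the coefficients in this basis after $x$ passes. Stage $0$ consists of wavelets and stage $j$ of tones. A *stage basis* of $H$ is obtained by choosing one stage in each octave.

Let $L'=2^y\ge L$. Summing a geometric series shows that $\langle\psi^x_{j,k,m},\psi^y_{j,k',m'}\rangle$ vanishes unless $k\equiv k'$ modulo $N/L'$ and $m\equiv m'$ modulo $L$. In that case its modulus is $\sqrt{L/L'}$.

**Definition 2** *Two orthonormal bases of $W_j$ are **at distance** $d$ if all inner products between them have squared modulus $0$ or $2^{-d}$.*

Thus stages $x$ and $y$ are at distance $d(x,y)=|x-y|$.

**Lemma 3** *Let $\theta$ and $\omega$ be the coefficients of one function in two bases of $W_j$ at distance $d$. Then*
$$e(\delta,\omega)\le\min\Big\{N\delta^2,\ \sum_k\min(|\theta_k|^2,2^d\delta^2)\Big\}.$$

**Proof.** The first bound is clear. For the second, call $\theta_k$ large if $|\theta_k|^2>2^d\delta^2$. Each large entry affects $2^d$ entries of $\omega$, and we charge each of these $\delta^2$. The other entries of $\omega$ are unchanged when the large entries of $\theta$ are deleted. Their total energy is therefore at most that of the small entries of $\theta$. ∎

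## 4 Main Result

**Theorem 4** *For every system $\Phi$ there is a stage basis $\Psi$ such that*
$$e^*(\delta,\Psi\mathcal F)\le12\,e^*(\delta,\Phi\mathcal F),\qquad c^*_{12n}(\Psi\mathcal F)\le\sqrt{12}\;c_n^*(\Phi\mathcal F)$$
*for every $\delta>0$, every $n\ge0$, and every class $\mathcal F$ that is symmetric in the wavelets, in the tones, or in any other stage basis.*

The point is that $\Psi$ depends only on $\Phi$, so one choice serves all the classes.

To find $\Psi$, we measure how diffuse $\Phi$ is. For an orthonormal basis $(\chi_k)$ of $W_j$, set
$$D_j(\rho)=\frac1{N}\sum_{\phi\in\Phi}\sum_k\min\big(|\langle\phi,\chi_k\rangle|^2,\rho\big).$$
We write $D_j^x$ when the basis is stage $x$. Since $\sum_\phi\|P_j\phi\|^2=N$, the function $D_j$ is nondecreasing, equals 1 at $\rho=1$, and tends to 0 as $\rho\to0$.

The first lemma says that $\Phi$ cannot be concentrated in two distant bases. It is a form of the uncertainty principles of [11, 13].

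**Lemma 5** *Let $(u_k)$ and $(u_l')$ be the coefficients of a unit vector $u\in W_j$ in two bases at distance $d$. If $4\rho\rho'\ge2^{-d}$, then*
$$\sum_k\min(|u_k|^2,\rho)+\sum_l\min(|u_l'|^2,\rho')\ge1.\tag{3}$$
*Consequently the functions $D_j,D_j'$ for the two bases satisfy $D_j(\rho)+D_j'(\rho')\ge1$.*

**Proof.** Let $T=\{k:|u_k|^2>\rho\}$ and $T'=\{l:|u'_l|^2>\rho'\}$, and let $P,P'$ project onto the corresponding spans. The Gram matrix of these $|T|+|T'|$ basis vectors has identity diagonal blocks. Its off-diagonal block has Hilbert–Schmidt norm at most
$$\sqrt{2^{-d}|T||T'|}\le 2\sqrt{\rho|T|\,\rho'|T'|}\le\rho|T|+\rho'|T'|.$$
Therefore $\|Pu\|^2+\|P'u\|^2\le1+\rho|T|+\rho'|T'|$. The left side of (3) equals
$$2-\|Pu\|^2-\|P'u\|^2+\rho|T|+\rho'|T'|,$$
so (3) follows.

For the last assertion, apply (3) to $P_j\phi/\|P_j\phi\|$, multiply by $w=\|P_j\phi\|^2$, and sum over $\phi$. Here we use $\min(wy,\rho)\ge w\min(y,\rho)$ for $0\le w\le1$. ∎

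The second lemma converts diffuseness into thresholding error. It adds random permutations to the random signs of [8, Lemma 4].

**Lemma 6** *Choose an orthonormal basis $(\chi_{jk})_k$ of each octave. Let $\theta$ be finitely supported, with*
$$|\theta_{jk}|^2\le\delta^2/\rho_j,\qquad\|\theta_j\|_2^2\le N_j\delta^2.$$
*By changing signs and permuting within octaves, one can obtain from $\theta$ the coefficients of a function $f$ with*
$$e(\delta,\Phi f)\ge\frac16\sum_jD_j(\rho_j)\,\|\theta_j\|_2^2.$$

**Proof.** Let $f=\sum s_{jk}\theta_{j,\pi_j(k)}\chi_{jk}$, with independent uniform signs $s_{jk}$ and permutations $\pi_j$. Fix $\phi\in\Phi$ and put $X=\langle f,\phi\rangle$. We use twice the inequality
$$\min(y,\delta^2)\ge y-y^2/(4\delta^2),\qquad y\ge0.\tag{4}$$

First condition on the permutations. Then
$$E|X|^2=\sigma^2:=\sum_{j,k}|\theta_{j,\pi_j(k)}|^2|\langle\phi,\chi_{jk}\rangle|^2,\qquad E|X|^4\le3\sigma^4.$$
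Apply (4) to $y=\frac23\min(1,\delta^2/\sigma^2)|X|^2$, which is at most $|X|^2$. This gives
$$E\min(|X|^2,\delta^2)\ge\tfrac13\min(\sigma^2,\delta^2).\tag{5}$$

Now average over the permutations. Put $v_{jk}=\min(|\langle\phi,\chi_{jk}\rangle|^2,\rho_j)$, so that
$$\sigma^2\ge Y:=\sum_{j,k}|\theta_{j,\pi_j(k)}|^2v_{jk},\qquad \mu:=EY=\sum_j\frac{\|\theta_j\|_2^2}{N_j}\sum_kv_{jk}\le\delta^2.$$
The terms of $Y$ lie in $[0,\delta^2]$. Terms from different octaves are independent. Terms from the same octave are nonpositively correlated, as in any sampling without replacement. Hence $EY^2\le\mu^2+\delta^2\mu\le2\delta^2\mu$, and (4) gives $E\min(Y,\delta^2)\ge\mu/2$.

Together with (5), this yields $E\min(|X|^2,\delta^2)\ge\mu/6$. Summing over $\phi$ shows that the asserted bound holds in expectation, and so it holds for some outcome. ∎

**Proof of Theorem 4.** Fix $j$. Let $\kappa(x)$ be the largest integer $\kappa\ge0$ with $D_j^x(2^{-\kappa})\ge1/2$. For all stages $x,y$ we have
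$$\kappa(x)+\kappa(y)\ge d(x,y)+1.\tag{6}$$
Otherwise Lemma 5 would apply with $\rho=2^{-\kappa(x)-1}$ and $\rho'=2^{-\kappa(y)-1}$, and two numbers smaller than $1/2$ would have sum at least 1.

The intervals $[x-\kappa(x),\,x+\kappa(x)]\cap[0,j]$ therefore intersect pairwise. Their endpoints are integers, so they share an integer $\ell_j$. This means that
$$D_j^x\big(2^{-d(x,\ell_j)}\big)\ge1/2\quad\text{for every stage }x.\tag{7}$$
Let $\Psi$ use stage $\ell_j$ in octave $j$.

Suppose that $\mathcal F$ is symmetric in the basis using stage $x_j$ in octave $j$, and put $K_j=2^{d(x_j,\ell_j)}$. Let $g\in\mathcal F$ have coefficients $\theta$ in that basis. By Lemma 3,
$$e(\delta,\Psi g)\le\sum_jV_j,\qquad V_j=\min\Big\{N_j\delta^2,\ \sum_k\min(|\theta_{jk}|^2,K_j\delta^2)\Big\}.$$

Fix $J$ and delete the octaves $j>J$. Clip the remaining coefficients at modulus $\sqrt{K_j}\,\delta$, and scale each octave down until its energy is $V_j$. These operations preserve $\mathcal F$. Lemma 6 with $\rho_j=1/K_j$, combined with (7), now gives
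$$e^*(\delta,\Phi\mathcal F)\ge\frac1{12}\sum_{j\le J}V_j.$$
Letting $J\to\infty$ proves the first inequality. The second follows from (1). ∎

Superpositions are covered too. We have $e(\delta,\theta+\omega)\le2e(\delta,\theta)+2e(\delta,\omega)$, and a sum of two symmetric classes contains both. So the first inequality of Theorem 4 holds for such sums, with 48 in place of 12.

## 5 Attainable Rates of Compression

For a type $(a,p)$, put $\nu_p=1/p-1/2$ and
$$M_{a,p}(\gamma)=\min\{a+(1-\gamma)\nu_p,\ a/\gamma\},\qquad0\le\gamma\le1,$$
with $a/0=\infty$. This function decreases strictly from $a+\nu_p$, the rate in the unconditional basis, to $a$, the rate obtained by truncating the series.

**Theorem 7** *For every system $\Phi$ there is $\gamma\in[0,1]$ such that*
$$m(\Phi,\mathcal F)\le M_{a,p}(\gamma),\qquad m(\Phi,\mathcal G)\le M_{b,q}(1-\gamma)\tag{8}$$
*for all classes $\mathcal F$ of any wavelet type $(a,p)$ and all classes $\mathcal G$ of any tone type $(b,q)$. For each $\gamma$, the basis using stage $\lfloor\gamma j\rfloor$ in octave $j$ gives equality throughout.*

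*Moreover, for every system and every $n\ge1$,*
$$\big(n^ac_n^*(\Phi\mathcal F)\big)^{1/\nu_p}\,\big(n^bc_n^*(\Phi\mathcal G)\big)^{1/\nu_q}\ge c/n.\tag{9}$$

**Proof.** Take $\ell_j$ from (7) and put $L=2^{\ell_j}$. For an integer $1\le h\le N/L$, consider $h$ wavelet coefficients of size $t=c_0N^{-a}h^{-1/p}$ in octave $j$. All their signed rearrangements belong to $\mathcal F$.

Lemma 6 with $\rho_j=1/L$ and $\delta^2=t^2/L$ gives $e^*(\delta,\Phi\mathcal F)\ge hL\delta^2/12$. By (1),
$$c_n^*(\Phi\mathcal F)\ge cN^{-a}h^{-\nu_p}\qquad\text{for } n\le hL/24.\tag{10}$$
The same holds for $\mathcal G$, with $(b,q,N/L)$ in place of $(a,p,L)$.

To obtain (9), choose $24n\le N<48n$, and take $h=N/L$ for $\mathcal F$ and $h=L$ for $\mathcal G$.

For (8), let $\gamma$ be a limit point of $\ell_j/j$, and suppose that $c_n^*(\Phi\mathcal F)\le A(n+1)^{-m}$. Use (10) with $n=\lfloor hL/24\rfloor$ along a subsequence giving that limit. The choice $h=N/L$ yields $m\le a+(1-\gamma)\nu_p$, and the choice $h=1$ yields $m\gamma\le a$. The argument for $\mathcal G$ is the same.

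Finally, let $\Psi$ use stages $\lfloor\gamma j\rfloor$. Lemma 3 and the inequality $\min(y^2,z^2)\le y^pz^{2-p}$ give
$$e^*(\delta,\Psi\mathcal F)\le C\sum_j\min\big\{N_j\delta^2,\ N_j^{-p(a-\gamma\nu_p)}\delta^{2-p},\ N_j^{-2a}\big\}.\tag{11}$$
There are three cases.

- If $a>\gamma\nu_p$, use the first two entries of the minimum. Summing geometric series on either side of their crossing gives $O(\delta^{2-r})$, with $1/r-1/2=a+(1-\gamma)\nu_p$.
- If $a<\gamma\nu_p$, use the last two entries. This gives $O(\delta^{2-r})$, with $1/r-1/2=a/\gamma$.
- If $a=\gamma\nu_p$, the sum is $O(\delta^{2-p}\log(1/\delta))$, and $M_{a,p}(\gamma)=\nu_p$.

In each case $m(\Psi,\mathcal F)\ge M_{a,p}(\gamma)$. Likewise $m(\Psi,\mathcal G)\ge M_{b,q}(1-\gamma)$. Applying (8) to $\Psi$ and using strict monotonicity gives equality. ∎

In the running example, (9) becomes
$$c_n^*(\Phi\mathcal B)\,c_n^*(\Phi\mathcal T)\ge cn^{-3/2}.$$
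By (11), the orders $n^{-1+\gamma/2}$ and $n^{-(1+\gamma)/2}$ are attained together, with no logarithmic loss. We call the stage basis with $\gamma=1/2$ the *middle basis*.

| Representation | $\mathcal B$ | $\mathcal T$ | $\mathcal B+\mathcal T$ |
|---|---|---|---|
| Wavelets | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Sinusoids | $n^{-1/2}$ | $n^{-1}$ | $n^{-1/2}$ |
| Middle basis | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $n$ terms drawn from wavelets and sinusoids | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

Section 10 of [8] judges a basis by its advantage over truncation. Theorem 7 says that this advantage must be shared:
$$\frac{m(\Phi,\mathcal F)-a}{\nu_p}+\frac{m(\Phi,\mathcal G)-b}{\nu_q}\le1.$$
Each term is the fraction of the available advantage that $\Phi$ obtains. When $a\ge\nu_p$ and $b\ge\nu_q$, every division between the two classes is possible.

## 6 Application: A Converse to Mallat's Heuristic

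Mallat's Heuristic, proved in [8], says that wavelets are a best basis for functions with arbitrarily many singularities. Could a quite different basis do as well?

Theorem 7 already shows that such a basis would gain nothing in rate over truncation on any class of tone type. If it achieves the optimal order, we can say more: it must resemble the wavelet basis.

**Theorem 8** *Let $\mathcal F$ have wavelet type $(a,p)$, and put $1/r=a+1/p$. Suppose that $c_n^*(\Phi\mathcal F)\le A(n+1)^{-a-\nu_p}$ for all $n\ge0$. Then, for all $j$ and all $0<\rho\le1$,*
$$\frac1{N_j}\sum_k\sum_{\phi\in\Phi}\min\big(|\langle\phi,\psi_{jk}\rangle|^2,\rho\big)\le C_A\,\rho^{\,r\nu_p}.\tag{12}$$

**Proof.** The hypothesis gives $e^*(\delta,\Phi\mathcal F)\le C_A\delta^{2-r}$ for every $\delta>0$.

Suppose first that $\rho\ge1/N$. Apply Lemma 6 to $\lfloor\rho N\rfloor$ coefficients of size $t=c_0N^{-a}(\rho N)^{-1/p}$, with
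$$\delta=t\sqrt\rho=c_0N^{-1/r}\rho^{-\nu_p}.$$
Their energy lies between $N\delta^2/2$ and $N\delta^2$. Hence $D_j^0(\rho)\le12C_A\delta^{-r}/N$, which is (12).

If $\rho<1/N$, take $t=c_0N^{-a}$ and $\delta=t\sqrt\rho$. Averaging $e(\delta,\Phi(t\psi_{jk}))$ over $k$ gives
$$D_j^0(\rho)\le C_A\,\rho^{1-r/2}t^{-r}\le C_A'\,\rho^{1-r/2-ar}.$$
The last exponent equals $r\nu_p$. ∎

To interpret (12), delete from the matrix $(\langle\phi,\psi_{jk}\rangle)$ all entries of squared modulus at most $\rho$. At most $1/\rho$ entries remain in each row and column. The energy deleted, averaged over any octave, tends to zero with $\rho$ uniformly in $j$.

By Markov's inequality, for each $\eta>0$ there is therefore a $K$ with the following property. *In every octave, all but a fraction $\eta$ of the wavelets lie within distance $\eta$ of a combination of $K$ elements of $\Phi$.*

## 7 When an Adaptive Basis Offers Little Advantage

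Now let the basis be selected from a library after the signal has been seen. For the union $\mathcal B\cup\mathcal T$, two bases restore the order $n^{-1}$. For the sum $\mathcal B+\mathcal T$, adaptation is much less effective.

We first bound the redundancy of the library's elements, allowing any number of bases to be formed from them.

**Theorem 9** *Let $n\ge1$ and choose $j$ with $4n\le N_j<8n$. Let $\mathcal D$ be a countable family with*
$$\sum_{\phi\in\mathcal D}\|P_j\phi\|^2\le RN_j,\qquad R\ge1.$$
*Then there is a single $f\in\mathcal B+\mathcal T$ such that every system $\Phi\subset\mathcal D$ satisfies*
$$c_n(\Phi f)\ge\frac{c\,n^{-3/4}}{\sqrt{R\log(8R)}}.$$

A union of $R$ orthonormal bases satisfies the hypothesis. A wavelet packet or cosine packet table of depth $O(\log n)$ is such a union, with $R=O(\log n)$. So on this class the best-basis algorithm of [4] improves on the fixed middle basis by at most logarithmic factors.

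Next we allow arbitrary elements and bound the number of bases. Here the answer is exact in order.

**Theorem 10** *For $n\ge1$ and $0\le Q\le n$,*
$$\inf_{\mathcal L}\ \sup_{f\in\mathcal B+\mathcal T}\ \min_{\Phi\in\mathcal L}c_n(\Phi f)\asymp\frac1{\sqrt{n\max(\sqrt n,Q)}},$$
*where $\mathcal L$ ranges over libraries of at most $\exp(Q)$ orthonormal bases.*

Thus a library of $\exp(\sqrt n)$ bases is no better, in order, than one basis.

Both lower bounds use the same random signal. Fix an octave and a number $h$ with $\sqrt N\le h\le N$, and put $\beta=h/N$. List the wavelets and tones of the octave together as $\chi_1,\dots,\chi_{2N}$, and set
$$F=\sum_ib_ig_i\chi_i.$$
The $b_i$ are Bernoulli variables of mean $\beta$, the $g_i$ are circular complex Gaussians with $E|g_i|^2=1$, and all are independent. With probability at least $3/4$ we have $\sum b_i|g_i|\le8h$. On that event,
$$cN^{-1/2}h^{-1}F\in\mathcal B+\mathcal T.\tag{13}$$

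Let $w_\phi=\|P_j\phi\|^2$. Given $b$, the coefficient $\langle F,\phi\rangle$ is a circular Gaussian of variance
$$\sigma_\phi^2=\sum_ib_i|\langle\chi_i,\phi\rangle|^2.$$
For $w_\phi>0$, put $v_i=\min(|\langle\chi_i,\phi\rangle|^2/w_\phi,\,N^{-1/2})$. Then $\sigma_\phi^2\ge w_\phi\sum b_iv_i$, and $\sum v_i\ge1$ by (3). Chernoff's bound for independent variables in $[0,N^{-1/2}]$ gives
$$P\{\sigma_\phi^2<\beta w_\phi/2\}\le\exp\big(-h/(8\sqrt N)\big).\tag{14}$$
When $h=N$, this probability is zero.

**Proof of Theorem 9.** Take $\eta=1/(8R)$, $h=\min\{N,\,8\sqrt N\log(8R)\}$ and $\delta^2=\eta\beta/2$. Call $\phi$ *small* if $|\langle F,\phi\rangle|^2<w_\phi\delta^2$.

By (14) and the bound $P\{|g_1|^2<\eta\}\le\eta$, each $\phi$ is small with probability at most $2\eta$. The sum of $w_\phi$ over the small elements of $\mathcal D$ therefore has mean at most $N/4$. With probability at least $1/2$, it is at most $N/2$. Fix an outcome for which this and (13) both hold.

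Every system has $\sum w_\phi=N$ and $w_\phi\le1$. So every system $\Phi\subset\mathcal D$ satisfies
$$e(\delta,\Phi F)\ge\delta^2\sum_{\phi\in\Phi\text{ not small}}w_\phi\ge N\delta^2/2.$$
Since $n\le N/4$, we obtain $c_n(\Phi F)^2\ge N\delta^2/4=\eta h/8$. Rescaling by (13) proves the theorem. ∎

**Proof of Theorem 10.** We begin with the lower bound. Fix a basis $\Phi$ and put
$$G(b)=\sum_\phi\min(\sigma_\phi^2,\beta).$$
By (14), $EG\ge c_1h$, where $c_1=(1-\exp(-1/8))/2$.

Let $\Delta_i$ be the decrease in $G$ when $b_i$ is set to zero. Parseval's identity gives $0\le\Delta_i\le1$, and concavity of $y\mapsto\min(y,\beta)$ gives $\sum_i\Delta_i\le G$. A nonnegative function of independent variables with these properties is *self-bounding*, and it satisfies $P\{G\le EG-t\}\le\exp(-t^2/(2EG))$ [2, Theorem 6.12]. Hence
$$P\{G<c_1h/2\}\le\exp(-c_1h/8).$$

Given $b$, the variable $Z=e(\sqrt\beta,\Phi F)^{1/2}$ is a 1-Lipschitz function of the standard real Gaussians $\sqrt2\,\mathrm{Re}\,g_i$ and $\sqrt2\,\mathrm{Im}\,g_i$. Its conditional variance is thus at most 1. By (5), its conditional second moment is at least $G/3$. Gaussian concentration now supplies absolute constants $c_2,h_0>0$ such that
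$$P\{e(\sqrt\beta,\Phi F)<c_2h\}\le2\exp(-c_2h)\qquad(h\ge h_0).\tag{15}$$

For a large absolute constant $A$, choose $An\le N<2An$ and $h=A\max(\sqrt n,Q)$. Then $\sqrt N\le h\le N$ and $n\beta\le c_2h/2$. Also, the right side of (15) is at most $\frac12\exp(-Q)$.

A union bound gives an outcome satisfying (13) for which $c_n(\Phi F)^2\ge c_2h/2$ for all $\Phi\in\mathcal L$. After rescaling, each of these errors is at least $c(Nh)^{-1/2}$, as required.

For the upper bound, the middle basis suffices when $Q=O(\sqrt n)$. In the remaining case, it is enough to find $\exp(CQ)$ subspaces of dimension at most $Cn$ such that every $f\in\mathcal B+\mathcal T$ is within $C(nQ)^{-1/2}$ of one of them. We then divide $n$ and $Q$ by a constant and extend an orthonormal basis of each subspace to one of $H$.

Consider first a function in $\mathcal B$. Let $N_*$ be the power of two in $(n/2,n]$, and keep all octaves with $N_j\le N_*$. For $i\ge1$, partition the wavelets of the octave $N_j=2^iN_*$, in advance, into at most $2^{i+1}Q$ blocks of size at most $\lceil n/Q\rceil$. Keep the blocks containing the $h_i=\lfloor2^{-i/2}Q\rfloor$ largest coefficients.

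The squared error in this octave is at most
$$\frac{\|\theta_j\|_1^2}{h_i+1}\le \frac{C\,2^{-i/2}}{nQ}.$$
The number of wavelets kept is at most $2^{1-i/2}n$. The logarithm of the number of possible choices of blocks is at most $C\,i\,2^{-i/2}Q$. All three bounds are summable over $i$.

Do the same for $\mathcal T$ using tones, and add the two subspaces. ∎

## 8 Statistical Estimation

Suppose that $f$ is observed in white noise. In an orthonormal basis $\Phi$ the data are
$$y_\phi=\langle f,\phi\rangle+\epsilon z_\phi,$$
where the real and imaginary parts of the $z_\phi$ are independent $N(0,1)$.

Let $R^*(\epsilon)$ be the minimax mean squared error over $\mathcal B+\mathcal T$. Let $r^*(\epsilon,\Phi)$ be the minimax error among *diagonal* rules, which estimate each coefficient by a function $\eta_\phi(y_\phi)$. The functions $\eta_\phi$ may be arbitrary and may differ from one another.

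For tail-compact classes with an unconditional basis, diagonal rules come within a logarithmic factor of the minimax risk [8, Theorem 12]. For our sum they lose a power of $\epsilon$, even if the basis is allowed to depend on $\epsilon$.

**Theorem 11** *As $\epsilon\to0$,*
$$\inf_\Phi r^*(\epsilon,\Phi)\asymp\epsilon^{6/5},\qquad R^*(\epsilon)\asymp\epsilon^{4/3}.$$
*Soft thresholding in the middle basis attains the first order.*

**Proof.** Choose the largest even $j$ with $N^{5/4}\epsilon\le c_0$, where $c_0$ serves for both classes in Definition 1. By Lemma 5, one of $D_j^0(N^{-1/2})$ and $D_j^j(N^{-1/2})$ is at least $1/2$. In the corresponding basis, apply Lemma 6 to $\sqrt N$ coefficients of size $N^{1/4}\epsilon$. We obtain $f\in\mathcal B\cup\mathcal T$ with
$$e(\epsilon,\Phi f)\ge N\epsilon^2/12\ge c\,\epsilon^{6/5}.\tag{16}$$

Let the signal be $uf$, where $u$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Write $\theta=\Phi f$. By the van Trees inequality [14], any estimate of $u\theta_\phi$ from $y_\phi$ alone has Bayes risk at least
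$$\frac{|\theta_\phi|^2}{|\theta_\phi|^2/\epsilon^2+\pi^2}\ge\frac1{11}\min(|\theta_\phi|^2,\epsilon^2).$$
Summing and using (16) gives $r^*(\epsilon,\Phi)\ge c\epsilon^{6/5}$.

For the upper bound, recall that soft thresholding of a real coefficient $\vartheta$ at level $\lambda\epsilon$ has risk at most
$$\epsilon^2\exp(-\lambda^2/2)+\min\{\vartheta^2,(1+\lambda^2)\epsilon^2\}$$
[16, Chapter 8]. Apply it to real and imaginary parts in the middle basis, with $N_*=\epsilon^{-4/5}$ and $\lambda_j^2=4\log_+(N_j/N_*)$. The bounds for individual octaves in (11) show that the risk is at most
$$C\sum_j\Big[N_j\epsilon^2\min\{1,(N_*/N_j)^2\}+(1+\lambda_j^2)\min\{N_j\epsilon^2,\ N_j^{-1/4}\epsilon\}\Big]\le C\epsilon^{6/5}.$$

The order of $R^*$ follows from standard arguments. The class $\mathcal B$ contains a cube of half-side $\epsilon$ and dimension of order $\epsilon^{-2/3}$, so $R^*\ge c\epsilon^{4/3}$.

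A ball of $B^1_{1,\infty}$ has an $L^2$ net of radius $\rho$ and cardinality at most $\exp(C/\rho)$ [12]. The class $\mathcal B$ lies in such a ball, and $\mathcal T$ lies in an isometric copy of one. Their sum therefore has a net of the same kind. Least squares over this net has risk $O(\rho^2+\epsilon^2/\rho)$, and we take $\rho=\epsilon^{2/3}$. ∎

## 9 Chirps and Pulse Trains

The proof of Theorem 4 used one fact about the set of stages: intervals that meet pairwise have a common point. Balls in a tree have the same property. This lets us add many more kinds of signal without changing the constant.

Identify $W_j$ with functions on $\mathbf Z/N$ through the wavelet coefficients. For $z=(u,v)\in(\mathbf Z/N)^2$, let $U_z$ be translation by $u$ followed by multiplication by $\exp(2\pi i vk/N)$. These operators are orthogonal in the Hilbert–Schmidt inner product, and $U_zU_{z'}$ is a scalar multiple of $U_{z+z'}$.

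Let $\Gamma\subset(\mathbf Z/N)^2$ be a subgroup of order $N$. Its preimage in $\mathbf Z^2$ is a lattice of index $N$. The determinant of any two lattice vectors is thus divisible by $N$, so the $U_z$ with $z\in\Gamma$ commute. They span a commutative $*$-algebra of dimension $N$, and so they have a joint orthonormal eigenbasis that is unique up to phases. We call it a *lattice basis*. (These are the stabilizer bases of quantum information theory.)

Stage $x$ arises from the subgroup generated by $(N/2^x,0)$ and $(0,2^x)$; its elements are modulated pulse trains. The subgroups generated by $(1,c)$ give bases of discrete chirps, one for each integer chirp rate $c$.

**Theorem 12** *Theorem 4 remains true when "stage" is replaced by "lattice basis", both in the choice of $\Psi$ and in the classes allowed.*

**Proof.** Let $\chi$ belong to the basis of $\Gamma$, with $U_z\chi=\lambda(z)\chi$. The projection onto $\chi$ lies in the algebra above, so it equals $N^{-1}\sum_{z\in\Gamma}\overline{\lambda(z)}U_z$. For an element $\chi'$ of the basis of $\Gamma'$, taking the inner product of the two projections gives
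$$|\langle\chi,\chi'\rangle|^2=\frac1N\sum_{z\in\Gamma\cap\Gamma'}\lambda(z)\overline{\lambda'(z)}.$$
The summand is a character of $\Gamma\cap\Gamma'$, so the value is $0$ or $|\Gamma\cap\Gamma'|/N$. The two bases are therefore at distance $d=\log_2[\Gamma:\Gamma\cap\Gamma']$.

The homothety classes of lattices in $\mathbf Q_2^2$ are the vertices of a tree. Two lattices with relative elementary divisors $2^u,2^v$ are $|u-v|$ edges apart [23, II.1.1]. Lattices of index $2^j$ in $\mathbf Z^2$ correspond to the vertices that are $j,j-2,j-4,\dots$ edges from the class of $\mathbf Z^2$. Two of these lattices have relative elementary divisors $2^d,2^{-d}$, with $d$ as above.

Give each edge length $1/2$, and keep the subtree within $j$ edges of $\mathbf Z^2$. The tree metric then agrees with $d$, and every point of this subtree is within $1/2$ of a lattice basis.

Define $\kappa(x)$ for lattice bases $x$ as before. Inequality (6) still holds, so the balls with centres $x$ and radii $\kappa(x)-1/2$ meet pairwise. They consequently have a common point. A lattice basis $\ell_j$ within $1/2$ of that point satisfies (7). The rest of the proof of Theorem 4 is unchanged. ∎

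For even $j$, the middle stage is the centre of this tree. For every $j$, it is within $(j+1)/2$ of every lattice basis. By Lemma 3, we may therefore add to $\mathcal B+\mathcal T$ any finite number of classes of type $(1/2,1)$ in lattice bases, and the middle basis still achieves $n^{-3/4}$.

## 10 Discussion

### 10.1 Theoretical Implications

The usual way to show that no basis can beat a given rate is to embed a hypercube in the class [8, 9, 17]; see [18] for an account. The bound so obtained also applies to metric entropy. For $\mathcal B+\mathcal T$, this method therefore cannot exclude any rate below 1. The restriction to rate $3/4$ has a different source: basis elements must be well localized in two incompatible ways.

In particular, the convex, translation-invariant class $\mathcal B+\mathcal T$ has no orthonormal unconditional basis. If it had one, (16) would place in it a hyperrectangle of minimax risk at least $c\epsilon^{6/5}$, contrary to Theorem 11. The class nevertheless has an explicit best orthonormal basis.

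### 10.2 Extensions and Limits

The proof of Theorem 4 also works on $\mathbf T^d$. Treat each type of tensor wavelet at each scale as a separate block, and perform the FFT one variable after another. The stages again form a path.

Real bases are obtained by replacing conjugate pairs of stage elements by their normalized real and imaginary parts. This changes $e(\delta,\cdot)$ by a factor of at most 2.

For redundant systems, our bounds concern the coefficients $\langle f,\phi\rangle$. They do not apply to coefficients found by nonlinear optimization, as the last row of the table in Section 5 shows.

We have used permutation symmetry within octaves, either of the class or of the bodies bracketing it. Classes with geometric structure, such as images with smooth edges, are not covered. We make no claim that 12 is the best constant.

### 10.3 Relation to Other Work

The stage bases are not new. Besides their role in [5], modulated pulse trains are the extremals of discrete uncertainty principles [11]. Przebinda, DeBrunner and Özaydın [21] proposed the middle stage as a transform for that reason.

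Representations between wavelets and sinusoids also appear as bases for $\alpha$-modulation spaces [1] and as wave atoms [6]. Approximation estimates for such particular systems are implicit in the embeddings between $\alpha$-modulation and Besov spaces [15]. What is new here is the comparison with all orthonormal bases and Parseval frames, and with adaptive libraries.

DeVore, Petrova and Temlyakov [7] extended the best-basis problem of [8] to approximation in $L^p$. Temlyakov [25] studied bases that serve a whole collection of anisotropic classes at once. Theorem 7 determines the exact loss for a collection where no such universal basis exists. The quantity in Theorem 10 is a relative of his nonlinear Kolmogorov widths [24], with bases in place of subspaces.

Donoho and Huo [10] and Elad and Bruckstein [13] used uncertainty principles to show that sparse combinations of two bases can be recovered. The limitations of best-basis selection for such combinations were illustrated in [3]. Theorems 9 and 10 use the same uncertainty principle to quantify those limitations.

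## References

[1] Borup, L. and Nielsen, M. (2006). Nonlinear approximation in α-modulation spaces. *Math. Nachr.* **279**, 101–120.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[3] Chen, S. S., Donoho, D. L. and Saunders, M. A. (1998). Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.* **20**, 33–61.

[4] Coifman, R. R. and Wickerhauser, M. V. (1992). Entropy-based algorithms for best basis selection. *IEEE Trans. Inform. Theory* **38**, 713–718.

[5] Cooley, J. W. and Tukey, J. W. (1965). An algorithm for the machine calculation of complex Fourier series. *Math. Comp.* **19**, 297–301.

[6] Demanet, L. and Ying, L. (2007). Wave atoms and sparsity of oscillatory patterns. *Appl. Comput. Harmon. Anal.* **23**, 368–387.

[7] DeVore, R., Petrova, G. and Temlyakov, V. (2003). Best basis selection for approximation in $L_p$. *Found. Comput. Math.* **3**, 161–185.

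[8] Donoho, D. L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115.

[9] Donoho, D. L. (1996). Unconditional bases and bit-level compression. *Appl. Comput. Harmon. Anal.* **3**, 388–392.

[10] Donoho, D. L. and Huo, X. (2001). Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* **47**, 2845–2862.

[11] Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49**, 906–931.

[12] Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

[13] Elad, M. and Bruckstein, A. M. (2002). A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Trans. Inform. Theory* **48**, 2558–2567.

[14] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

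[15] Han, J. and Wang, B. (2014). α-modulation spaces (I): scaling, embedding and algebraic properties. *J. Math. Soc. Japan* **66**, 1315–1373.

[16] Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

[17] Kashin, B. S. (1985). On approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov.* **172**, 187–191.

[18] Kutyniok, G., Lemvig, J. and Lim, W.-Q (2011). Shearlets and optimally sparse approximations. arXiv:1106.1325.

[19] Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

[20] Molla, S. and Torrésani, B. Determining local transientness of audio signals. arXiv:1304.5881.

[21] Przebinda, T., DeBrunner, V. and Özaydın, M. (2001). The optimal transform for the discrete Hirschman uncertainty principle. *IEEE Trans. Inform. Theory* **47**, 2086–2090.

[22] Ruzhansky, M., Sugimoto, M., Toft, J. and Tomita, N. (2011). Changes of variables in modulation and Wiener amalgam spaces. *Math. Nachr.* **284**, 2078–2092.

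[23] Serre, J.-P. (1980). *Trees*. Springer.

[24] Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. *Math. Notes* **63**, 785–795.

[25] Temlyakov, V. N. (2002). Universal bases and greedy algorithms for anisotropic function classes. *Constr. Approx.* **18**, 529–550.
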